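# Pay (Less) to Stay: The Limits of Anonymous Skip Pricing for Fully-Sensitive Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lundy, Raman, Fu and Leyton-Brown study games that sell the right to skip a timer, and whose players leave when their utility falls below a common random threshold. They assume that impatience has a monotone hazard rate and that the threshold distribution is retention regular. When tasks have a fixed value, they show that anonymous prices earn a $1/e$ fraction of the revenue of a designer who knows every player's type.

We determine, up to constant factors, what remains of this guarantee in their linear fully-sensitive model, taking a task's value to be the share of active players who wait. Under the same distributional assumptions, no anonymous pricing scheme guarantees a constant fraction, however adaptive it is. If $\beta$ is the designer's discount factor and $T=1/(1-\beta)$, the worst-case revenue ratio is
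$$\Theta\Big(\sqrt{\log T/\log\log T}\Big).$$
If the value is the waiting share raised to a fixed power $\alpha\in(0,1)$, the ratio is $\Theta(T^{1-\alpha})$. For a single task with linear values, we also find the exact worst-case trade-off between revenue and player utility.

## 1 Introduction

Many free-to-play games put a timer between a player and her next reward, and then sell the right to skip it. Lundy et al. (2023) identify two forces that shape the price of such a skip. The first is prestige: a reward is worth less when many players have bought their way to it. The second is retention: a player who gets too little from a task leaves, and her future payments leave with her.

Their main approximation theorem addresses retention alone. It assumes *insensitive* players, whose value for a task is fixed. Under standard distributional conditions, a simple anonymous scheme then earns a $1/e$ fraction of the revenue of a designer who knows all types. They extend this to sensitive players when the value function is nearly flat. It is natural to ask whether a better scheme could give a constant guarantee in their *fully-sensitive* model, where value is proportional to the share of players who wait.

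We show that none can. When prestige matters, selling more skips lowers the utility of those who wait. A day of heavy sales can therefore drive away even the most patient players, who would have sustained a small but long-lived game later on. A designer who knows types can protect these players by selling discounted skips to exactly them. A posted price cannot do this, because the most patient players are the last to accept it. The protection has a limit, since each discounted sale also erodes prestige, and this limit determines the size of the gap.

Section 2 discusses related work, and Section 3 gives the model. Section 4 treats a single task with linear values, which Lundy et al. studied numerically. There we show that a revenue-optimal price always yields at least half of the optimal utility, and we give the whole worst-case trade-off.

Section 5 contains our main result, summarized below. Here $q$ is the share of active players who buy, and $T=1/(1-\beta)$. All rows assume a monotone hazard rate and a common, retention-regular threshold.

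| Value of a task | Worst ratio of known-types revenue to optimal anonymous revenue |
|---|---|
| constant | at most $e$ (Lundy et al.) |
| $1-q$ | $\Theta\big(\sqrt{\log T/\log\log T}\big)$ |
| $(1-q)^\alpha$, for fixed $0<\alpha<1$ | $\Theta(T^{1-\alpha})$ |

These bounds are asymptotic, and we do not optimize their constants. Section 6 concludes.

## 2 Related Work

The closest work is Lundy et al. (2023). We take from it the utility model, the retention process, the linear value function and the known-types benchmark. That paper also shows an unbounded gap between known and unknown types, using the equal-revenue distribution. Its example violates the hazard rate condition and already works in a single task. Our examples satisfy the condition, and their gaps come from the interaction of prestige with retention.

The idea that a good loses value as more people own it is Leibenstein's (1950) snob effect. Pesendorfer (1995) studies the dynamic pricing of a status good. Approximation guarantees for pricing under other externalities appear in Feldman et al. (2013) and Eden et al. (2017). Hartline et al. (2008) give a good away to selected buyers in order to raise the values of the rest. Our lower bound also uses targeted discounts, but they lower the values of the rest and serve to retain the recipients.

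Comparisons of personalized and uniform prices in static markets include Elmachtoub et al. (2021) and Bergemann et al. (2022). Chawla et al. (2014) study repeated sales of an app to a buyer whose value evolves. We know of no earlier bounds on the known-types gap for repeated tasks with linear fully-sensitive values. Our proofs use standard tools, namely discounted dynamic programming and potential functions.

## 3 Our Model

There is a unit mass of players. A player with discount factor $\gamma$ has *impatience* $x=1-\gamma$. Impatience has a continuous distribution function $F$ whose support is an interval in $[0,1]$. We write $S=1-F$, and we let $Q$ be the quantile function, which maps $[0,1]$ continuously and increasingly onto the support.

In each task, the active players have some mass $n$. They split into buyers, of mass $b$, and waiters, of mass $w=n-b$. The *purchase rate* is $q=b/n$.

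**Definition 3.1.** Fix $\alpha\in(0,1]$. The value of a task is
$$v=v(q)=(1-q)^\alpha .$$
A player with impatience $x$ gets utility $(1-x)v$ from waiting and $v-p$ from buying at price $p$. Players are myopic and take the better option.

For $\alpha=1$ this is the $c$-linear value function of Lundy et al., normalized to $c=1$. The case $\alpha<1$ is our extension. In repeating the task, we measure the purchase rate among the players still in the game.

**Definition 3.2.** After each task, one threshold $r\ge0$ is drawn from $F_r$, independently of the past. Every player whose utility in that task was below $r$ leaves for good. The designer discounts revenue by a factor $\beta<1$ per task.

Write $\varepsilon=1-\beta=1/T$. We replace discounting by an equivalent device: with probability $\varepsilon$, the threshold is changed to $r=\infty$. Revenue is then an undiscounted expectation, and the game lasts at most $T$ tasks on average. A player with utility $u$ leaves with probability
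$$h(u)=\Pr[r>u]=1-\beta F_r(u).$$

**Definition 3.3.** With *unknown types*, the designer posts one price per task. With *known types*, she may offer each player a different price. In both settings prices are nonnegative, may be randomized, and may depend on the whole history. The optimal revenues are $\mathcal R_{\rm anon}$ and $\mathcal R_{\rm known}$.

Under a posted price, utility is nonincreasing in $x$, so the active players are always the most patient mass $n$. A price $p\le Q(n)$ induces the purchase rate $q$ that solves
$$p=v(q)\,Q\big((1-q)n\big). \tag{1}$$
The right side decreases strictly and continuously from $Q(n)$ to $0$, and higher prices sell nothing. Choosing a price is therefore the same as choosing $q$.

With personal prices, our upper bound holds for every selection of equilibria. The schemes in our lower bounds have a unique equilibrium.

We keep the two distributional assumptions of Lundy et al. The first is a monotone hazard rate (MHR), which means that $S$ is log-concave. The second is retention regularity, which asks that
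$$p-\frac{1-\beta F_r(v-p)}{\beta f_r(v-p)}$$
be nondecreasing in $p$. For a positive differentiable density $f_r$, the derivative of this expression is $-(1-\beta F_r)f_r'/(\beta f_r^2)$, evaluated at $v-p$. The condition thus says that the density is nonincreasing. We use it in this form, which does not depend on $v$.

**Definition 3.4.** An instance is *admissible* if $F$ is MHR and $F_r$ is concave on $[0,\infty)$. We let $\Gamma_\alpha(T)$ be the supremum of $\mathcal R_{\rm known}/\mathcal R_{\rm anon}$ over admissible instances.

In an admissible instance, $h$ is continuous, convex and nonincreasing, with $\varepsilon\le h\le1$.

## 4 Optimal Pricing for a Single Task

In this section there is one task, one posted price, and $\alpha=1$. We do not assume MHR. Revenue at purchase rate $q$ is
$$\mathcal R(q)=q(1-q)Q(1-q).$$
Let $\mathcal U(q)$ be the players' average utility.

**Proposition 4.1.** For every $q\in(0,1]$,
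$$(1-q)\,\mathbf E[\gamma]\le \mathcal U(q)<\mathbf E[\gamma]=\mathcal U(0).$$

*Proof.* Every player can secure $(1-q)\gamma$ by waiting, which gives the lower bound. For $q<1$, every waiter is at least as well off as every buyer. Hence
$$\mathcal U(q)\le(1-q)\,\mathbf E[\gamma\mid\text{waits}]=\mathbf E[\gamma\,\mathbf 1_{\text{waits}}]<\mathbf E[\gamma].$$
Finally, $\mathcal U(1)=0$. ∎

With linear values, the utility-optimal prices are therefore exactly those at which nobody buys. Lundy et al. report numerically that the utility-optimal price falls once the population is very patient (their Figures 4(d) and 6(b)). Proposition 4.1 rules this out for distributions with support $[0,1]$. It also shows that utility is almost flat when few players buy, which may explain the observation.

**Theorem 4.2.** For one task with linear values, every revenue-optimal price yields at least half of the optimal utility. For each $\eta\in(0,1]$, some price yields at least an $\eta$ fraction of the optimal revenue and at least a $(1+\sqrt{1-\eta})/2$ fraction of the optimal utility. These utility fractions are best possible, even for uniform distributions.

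*Proof.* Since $Q(1-q)$ is decreasing, every revenue-optimal rate $q^*$ is at most $1/2$. Proposition 4.1 gives the first claim.

Let $q_\eta=(1-\sqrt{1-\eta})/2$, so that $q_\eta(1-q_\eta)=\eta/4$. If $q^*\le q_\eta$, use $q^*$. Otherwise use $q_\eta$, which earns $(\eta/4)Q(1-q_\eta)\ge\eta\mathcal R(q^*)$. In both cases Proposition 4.1 gives a utility fraction of at least $1-q_\eta$.

For tightness, let $x$ be uniform on $[1/2,1/2+\zeta]$ and let $\zeta\to0$. The revenue and utility fractions converge uniformly in $q$ to $4q(1-q)$ and $1-q$. ∎

For example, some price always achieves three quarters of both objectives.

## 5 Optimal Pricing for Repeated Tasks

We now state our main result.

**Theorem 5.1.** As $T\to\infty$,
$$\Gamma_1(T)=\Theta\Big(\sqrt{\log T/\log\log T}\Big),$$
and $\Gamma_\alpha(T)=\Theta(T^{1-\alpha})$ for each fixed $\alpha\in(0,1)$.

Sections 5.1 and 5.2 prove the two lower bounds. Section 5.3 constructs an anonymous scheme, and Section 5.4 shows that it matches them.

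### 5.1 A Lower Bound for Linear Values

**Theorem 5.2.** Let $\alpha=1$, let $K\ge3$ be an integer, and let $T\ge K^{6K^2}$. There is an admissible instance with
$$\mathcal R_{\rm known}\ge K/200\qquad\text{and}\qquad\mathcal R_{\rm anon}\le152 .$$

The instance contains $K$ nested populations. Each is much smaller than the one before, slightly more patient, and able to last much longer. Each can yield constant revenue. With a posted price, collecting that revenue risks losing all the smaller populations as well.

*Proof.* **The instance.** Put $D=K^3$. For $0\le k\le K$, let
$$c_k=D^{-k},\qquad n_k=D^{-k(k+1)},\qquad d_k=\tfrac34c_k,$$
and let $d_{K+1}=0$. The assumption on $T$ implies $K\varepsilon\le c_Kn_K$.

Define the type distribution by
$$Q(w)=\frac{1+z(w)}2,\qquad z(w)=\sum_{k=0}^K c_k\,\frac{w}{w+n_k}.$$
We have $z(1)\le \frac12+\frac1{D-1}<1$. Since $Q$ is increasing and concave, $F$ has an increasing density on its support, and so $F$ is MHR.

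Define the retention distribution by
$$1-F_r(u)=H(1-2u)+\varepsilon e^{-u},\qquad H(d)=\kappa\sum_{k=0}^K n_k\,(d-d_{k+1})^+ .$$
Here $\kappa$ is chosen so that $H(1)=1-\varepsilon$, which gives $\kappa\in[1/2,2]$. Since $H$ is convex, $F_r$ is concave. Moreover,
$$H(d)\le h\Big(\frac{1-d}2\Big)\le H(d)+2\varepsilon\qquad(0\le d\le1). \tag{2}$$

**Known types.** We first bound $z(n_k)$ for $1\le k\le K$. Its $k$th term is $c_k/2$. A term with $j>k$ is at most $c_kD^{-(j-k)}$. A term with $j<k$ is at most
$$c_jn_k/n_j=c_kD^{-(k-j)(k+j)}\le c_kD^{-(k-j)}.$$
As $D\ge27$, we obtain the first of the following two bounds:
$$z(n_k)\le\tfrac58c_k,\qquad H(d_k)\le 2d_k\sum_{j\ge k}n_j\le2c_kn_k. \tag{3}$$
The second holds because only the terms with $j\ge k$ contribute to $H(d_k)$.

The game is in *phase* $k$ if $k$ is the smallest index in $\{1,\dots,K\}$ with $n\ge n_k$. In phase $k$, put $q=c_k/8$. Offer the price $(1-q)/4$ to the most patient $q$ share of the active players, and offer the price $2$ to the rest.

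The rest never buy, so $v\ge1-q$. Since $x\ge1/2$, all discounted offers are accepted. Thus $v=1-q$, and buyers get utility $3v/4\ge1/2$. Waiters get at most $v/2$, so the active players remain an initial segment of the quantiles. The revenue from the task is
$$qn(1-q)/4\ge c_kn_k/40 .$$

Let $Z=K+1-k$ in phase $k$, and let $Z=0$ once $n<n_K$. Two observations bound the fall in $Z$.

- By (3), a waiter of quantile at most $n_k$ has utility at least $(1-q-z(n_k))/2\ge(1-d_k)/2$. So $Z$ falls only if $r>(1-d_k)/2$.
- If $r\le1/2$, all buyers stay. Their mass is at least $c_kn_k/8$, which exceeds $n_{k+1}$ when $k<K$. So $Z$ falls by at most one.

By (2) and (3), the expected fall in $Z$ in this task is at most
$$h\Big(\frac{1-d_k}2\Big)+K\,h\Big(\frac12\Big)\le 2c_kn_k+2\varepsilon+2K\varepsilon\le5c_kn_k .$$
Each task therefore earns at least $1/200$ of the expected fall in $Z$. Since $Z$ goes from $K$ to $0$ almost surely, $\mathcal R_{\rm known}\ge K/200$.

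**Unknown types.** Consider any task under any anonymous scheme. By (1), its revenue is $qwQ(w)\le qw$. Let $k$ be the largest index in $\{0,\dots,K\}$ with $w\le8n_k$.

Suppose first that $q\ge2d_{k+1}$. Then
$$H(q)\ge n_kq/4\ge qw/32 .$$
Every player has utility at most $(1-q)/2$. By (2), all players leave with probability at least $H(q)$. This can happen only once, so tasks of this kind earn at most $32$ in total, in expectation.

Suppose instead that $q<2d_{k+1}$. Then $k<K$, $\;8n_{k+1}<w\le8n_k$ and $q<2c_k/D$. Keeping only terms $k+1$ and $k$ of $z$ gives
$$z(w/2)\ge\tfrac45c_{k+1}+\frac{c_kw}{10n_k}\ge d_{k+1}+\frac{c_kw}{10n_k}.$$
Hence
$$H(z(w/2))\ge c_kw/20\ge Dqw/40 .$$
All players of quantile at least $w/2$ have utility at most $(1-z(w/2))/2$. With probability at least $Dqw/40$, the population therefore shrinks to at most half its size.

Such tasks have $n>8n_K$, so the number of these halvings is at most
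$$\log_2(1/n_K)=3K(K+1)\log_2K\le3D .$$
Tasks of this kind earn at most $(40/D)\cdot3D=120$ in expectation. Thus $\mathcal R_{\rm anon}\le152$. ∎

The largest permitted $K$ has order $\sqrt{\log T/\log\log T}$, which proves the first lower bound in Theorem 5.1.

The instance also meets the other standing assumptions of Lundy et al. The retention distribution has a positive density on $[0,\infty)$. The function $wQ(w)$ is convex, so by (1) the value is a nondecreasing concave function of the posted price. This function vanishes at zero and has slope $2$ there.

### 5.2 A Lower Bound for Concave Values

When $\alpha<1$, a small group of waiters creates a disproportionate amount of prestige. This permits a simpler example with a much larger gap.

**Proposition 5.3.** For $\alpha\in(0,1)$ and $T>2$, we have $\Gamma_\alpha(T)\ge T^{1-\alpha}/24$.

*Proof.* Put $u_0=\varepsilon^\alpha/2$. Let $x$ be uniform on $[1-u_0/2,\,1]$, and let
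$$1-F_r(u)=(1-\varepsilon)(1-u/u_0)^++\varepsilon e^{-u}.$$
This instance is admissible, with $h(u_0/2)\ge1/2$ and $h(u_0)\le2\varepsilon$.

By (1), a posted price gives every player utility at most $u_0/2$. Each task earns at most $1$ and ends the game with probability at least $1/2$. Hence $\mathcal R_{\rm anon}\le2$.

With personal prices, offer $u_0$ to a $1-\varepsilon$ share of the active players, and offer $2$ to the rest. Exactly the first group buys, so $v=2u_0$ and buyers get utility $u_0$. Therefore
$$\mathcal R_{\rm known}\ge\sum_{j\ge0}u_0(1-\varepsilon)^{j+1}(1-2\varepsilon)^j\ge\frac{u_0(1-\varepsilon)}{3\varepsilon}\ge\frac{T^{1-\alpha}}{12}. \qquad∎$$

This scheme uses only the freedom to treat players differently. It does not need to know their types.

### 5.3 An Anonymous Pricing Scheme

Fix an admissible instance. Let $\mu$ be the median of $F$, and put $g(t)=tF(t)$. From here on, constants hidden in $O(\cdot)$ depend only on $\alpha$.

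Log-concavity and $S(0)=1$ give $S(t/2)\ge\sqrt{S(t)}$. Thus $F(t/2)\le F(t)/(1+\sqrt{S(t)})$, which yields
$$F(t/2)\le\big(1-S(t)/2\big)F(t)\ \text{ for all }t,\qquad F(t/2)\le0.6\,F(t)\ \text{ for }t\le\mu. \tag{4}$$
Log-concavity also gives
$$S(t)\le2^{-t/\mu}\ \text{ for }t\ge\mu,\qquad\text{and hence}\qquad \mathbf E[x]\le\sqrt{\mathbf E[x^2]}=O(\mu). \tag{5}$$

Our scheme plans as if every player received only her waiting utility. The next lemma spreads its guaranteed revenue over the types, as a measure $\nu$. We will charge the known-types revenue to this measure.

**Lemma 5.4.** There is an atomless measure $\nu$ on $[0,1]$, of total mass $A\le\mathcal R_{\rm anon}$, such that for all $q,t\in[0,1]$,
$$\min\{q,S(t)\}\,g(t)\le8\int_0^t h\big(v(q/2)(1-x)\big)\,d\nu(x). \tag{6}$$

*Proof.* If the active players are those with $x\le y$, then purchase rate $q$ earns
$$R(y,q)=qF(y)\,v(q)\,Q\big((1-q)F(y)\big).$$
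This is continuous, and it is nondecreasing in $y$. Consider the equation
$$V(y)=\max_{0\le q\le1/2}\Big\{R(y,q)+\mathbf E\,V\big(\min\{y,(1-r/v(q))^+\}\big)\Big\}.$$
Its right side preserves the class of continuous nondecreasing functions that vanish wherever $F$ does. It is a contraction on this class in the supremum norm, because $r=\infty$ with probability $\varepsilon$. Let $V$ be its fixed point.

When mass $n$ is active, let $y$ be the largest point with $F(y)=n$, and post the price corresponding to the smallest maximizing $q$. Each player gets at least $(1-x)v$, so the next value of $y$ is at least $\min\{y,(1-r/v)^+\}$. The revenue from each task is therefore at least the expected fall in $V$. Summing gives $\mathcal R_{\rm anon}\ge V(1)$.

Define $\nu$ by $\nu([0,y])=V(y)$. For every $q'\le1/2$, the fixed-point equation gives
$$R(t,q')\le\int_0^t\Pr\big[x>1-r/v(q')\big]\,d\nu(x)=\int_0^th\big(v(q')(1-x)\big)\,d\nu(x).$$

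We may assume that the left side of (6) is positive. Take $q'=\min\{q,S(t)\}/2$. By (4), $Q((1-q')F(t))\ge t/2$. Also $v(q')\ge1/2$, so $R(t,q')\ge q'g(t)/4$. Since $v(q')\ge v(q/2)$, inequality (6) follows. ∎

Taking $q=1/2$ and $t=\mu$ in (6) gives
$$\mu\le32A\,h\big(v(1/4)(1-\mu)\big)\le32A. \tag{7}$$
We will also use the elementary inequality
$$v(q/2)(1-t/2)\ge\sqrt{v(q)(1-t)}\ge\min\{v(q),\,1-t\}. \tag{8}$$

### 5.4 An Upper Bound on Known-Types Revenue

Fix any known-types scheme. A buyer who pays $p>0$ is at *level* $t\in\{2^j\mu:j\in\mathbb Z\}$ if $t<p/v\le2t$. Such a buyer has $x>t$, pays at most $2t$, and gets utility below $1-t$. Only levels $t<1$ occur.

Set
$$N=\max\{\ln T,81\},\qquad D=N^{1/4},\qquad J=\big\lceil\sqrt{N/\ln N}\,\big\rceil,\qquad\delta=D^{-J}\le\tfrac19 .$$
Each of $D$, $\ln N$ and $N/\ln(1/\delta)$ is $O(J)$.

We first count how often the scheme can suffer various kinds of loss. All sums below run over tasks with $n>0$.

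**Lemma 5.5.** Fix $y\in[0,1]$, a level $t$, and $B>0$.

1. $\mathbf E\sum h(v)\le1$.
2. In tasks with $b\le B$, level-$t$ buyers pay at most $2t\min\{B,S(t)\}/h(1-t)$ in total, in expectation.
3. Over tasks with $w\ge2F(y)$ and $b\le B$,
$$\mathbf E\sum h\big(v(1-y)\big)\min\{1,w/B\}\le6 .$$
4. Over tasks with $w\ge2F(y)$, $q\le\delta$ and $n\ge e^{-2N}$,
$$\mathbf E\sum h\big(v(1-y)\big)=O(J).$$

*Proof.* (1) If $r>v$, everyone leaves. This happens at most once.

(2) Let $Y$ be the active mass with $x>t$, and let $b_t$ be the mass of level-$t$ buyers. If $r>1-t$, these buyers leave, and so do all waiters counted by $Y$. The new value of $Y$ is then at most $\min\{Y,b\}-b_t$. When $b\le B$, the quantity $\min\{Y,B\}$ therefore falls by at least $b_t$ with probability at least $h(1-t)$. This quantity never increases and starts at $\min\{S(t),B\}$. Multiplying the resulting bound on $\mathbf E\sum b_t$ by $2t$ proves the claim.

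(3) Put $m=F(y)$. If $r>v(1-y)$, all waiters with $x\ge y$ leave, so at most $m+b$ mass survives. The nonincreasing quantity $\min\{n,2(m+B)\}$ then falls by at least
$$\min\{w/2,\,m+B\}\ge(m+B)\frac{w}{w+2B}\ge\frac{m+B}3\min\{1,w/B\}.$$
It starts at no more than $2(m+B)$.

(4) On the same event, at most $m+\delta n$ mass survives. If $\delta n<m/2$, less than $2m$ survives and no later task qualifies. Otherwise at most $3\delta n\le\sqrt\delta\,n$ survives. The event therefore occurs in at most $2+4N/\ln(1/\delta)$ qualifying tasks. ∎

Part 4 expresses the limit on protection: if few skips are sold, few players can be saved by a discount. We next dispose of three kinds of revenue that can be bounded directly.

**Lemma 5.6.** The following bounds hold in expectation.

- (a) Tasks with $n<e^{-2N}$ earn $O(A)$.
- (b) Tasks with $q>1/2$ earn $O(T^{1-\alpha}A)$.
- (c) Buyers at levels $t\ge2\mu$ pay $O(A\log N)$.

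*Proof.* (a) A buyer pays at most her impatience. By Cauchy–Schwarz and (5), each such task earns $O(e^{-N}\mu)$. There are at most $T\le e^N$ tasks on average, so (7) finishes the proof.

(b) Let $\xi=1-(2/3)^\alpha$, so that $v(1/4)(1-\xi)=v(1/2)$.

Suppose that $\mu\le\xi$. By (5) and (7), each task with $q>1/2$ earns at most $\mathbf E[x]=O(A\,h(v))$. Lemma 5.5(1) bounds the total by $O(A)$.

Now suppose that $\mu>\xi$, so that $A\ge\xi/32$. A task earns at most
$$vn=(w/n)^\alpha n\le\varepsilon^\alpha+\varepsilon^{\alpha-1}w,$$
as one sees by comparing $w/n$ with $\varepsilon$. It thus suffices to show that $\mathbf E\sum w=O(A)$ over tasks with $q>1/2$.

Put $\rho(x)=h(v(1/2)(1-x))$. A waiter in such a task leaves with probability at least $\rho(x)$. Hence $\mathbf E\sum w\le\int dF/\rho$.

Let $\nu'$ be $\nu$ with its mass on $[0,\xi]$ moved to $0$. The integrand $h(v(1/4)(1-x))$ is at most $\rho(x)$, and for $x\le\xi$ it is at most $\rho(0)$. For $t\le\mu$, applying (6) with $q=1/2$ at the point $\max\{t,\xi\}$ therefore gives
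$$\xi F(t)\le16\int_{[0,t]}\rho\,d\nu'.$$
Since $F\le2F(\mu)$, this holds for every $t$ with $32$ in place of $16$. The function $1/\rho$ is continuous and nonincreasing, so it is a nonnegative mixture of indicators of intervals $[0,t]$. Integrating the inequality over this mixture gives $\int dF/\rho\le32A/\xi$.

(c) Let $t\ge2\mu$, so that $g(t/2)\ge t/4$. Applying (6) at $t/2$ and using (8), we get, for every $q$,
$$t\min\{q,S(t)\}\le32A\,h\big(\min\{v(q),1-t\}\big). \tag{9}$$
Define $q_t$ by $v(q_t)=1-t$.

In a task with $q\ge q_t$, level $t$ pays at most $2t\min\{q,S(t)\}\le64A\,h(v)$. By Lemma 5.5(1), these payments total at most $64A$. All other tasks have $b\le q_t$. By Lemma 5.5(2) and (9) at $q_t$, level $t$ pays at most $64A$ in them too.

There are $O(\log N)$ levels in $[2\mu,4N\mu]$. By (5), a higher level pays at most $2tS(t)T\le2t\,2^{-t/(2\mu)}$. These terms sum to $O(\mu)=O(A)$. ∎

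**Theorem 5.7.** For every $\alpha\in(0,1]$ and every admissible instance,
$$\mathcal R_{\rm known}=O\big(T^{1-\alpha}+J\big)\cdot\mathcal R_{\rm anon}.$$

*Proof.* By Lemma 5.6, it remains to consider buyers at levels $t\le\mu$ in tasks with $0<q\le1/2$ and $n\ge e^{-2N}$. We show that they pay $O(JA)$ in expectation.

In such a task, put $y=Q(w/2)$. For a buyer at level $t$, put $\tau=\max\{t/2,y\}$. Then
$$\tau\le\mu,\qquad w=2F(y)\le2F(\tau),\qquad b\le2qw .$$
The buyer pays at most
$$4\tau\le\frac8b\cdot\frac{w}{F(\tau)}\cdot q\,g(\tau). \tag{10}$$

**Dividing the buyers into five groups.** If $q\le\delta$, let $\hat q=q$. Otherwise let $\hat q$ be the member of $\{D^{-1},\dots,D^{-J}\}$ with $\hat q<q\le D\hat q$. Since $\hat q\le1/2\le S(\tau)$, inequality (6) gives
$$q\,g(\tau)\le8\,\frac q{\hat q}\int_0^\tau h\big(v(\hat q/2)(1-x)\big)\,d\nu(x).$$

The interval $(y,\tau]$ is nonempty only if $\tau=t/2$. By (8), the integrand there is at most $h(v)+h(1-t)$.

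On $[0,y]$, the integrand is at most $h(v(\hat q)(1-x))$. When $q>\delta$, we bound this further using
$$\sigma_{\hat q}(x)=\min_{\hat q\le q'\le1}\frac{h\big(v(q')(1-x)\big)}{q'} .$$
This function is positive and nondecreasing in $x$. The map $q'\mapsto h(v(q')(1-x))$ is convex, because $v$ is concave and $h$ is convex and nonincreasing. Convexity between $0$ and the minimizing $q'$ gives
$$h\big(v(\hat q)(1-x)\big)\le h(1-x)+\hat q\,\sigma_{\hat q}(x).$$

Altogether, $q\,g(\tau)\le8(X_1+\dots+X_5)$, where
$$
\begin{aligned}
X_1&=DA\,h(v),\\
X_2&=D\,h(1-t)\,\nu\big((y,t/2]\big),\\
X_3&=\mathbf 1_{q\le\delta}\int_0^yh\big(v(1-x)\big)\,d\nu(x),\\
X_4&=D\int_0^yh(1-x)\,d\nu(x),\\
X_5&=\mathbf 1_{q>\delta}\;q\int_0^y\sigma_{\hat q}(x)\,d\nu(x).
\end{aligned}
$$
Assign the buyer to the first group $i$ for which $X_i$ is largest. Then $q\,g(\tau)\le40X_i$.

**Groups 1 and 3.** The terms $X_1$ and $X_3$ are the same for all buyers in a task. By (10), these groups pay at most $640X_1$ and $640X_3$ in that task.

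Lemma 5.5(1) bounds the total for group 1 by $O(DA)$. For group 3, every $x\le y$ satisfies $w\ge2F(x)$. Exchanging the sum with the integral and applying Lemma 5.5(4) at each $x$ bounds the total by $O(JA)$.

**Group 2.** Here $X_2>0$, so $\tau=t/2>y$. Since $w\le2F(x)$ for $x>y$,
$$b\,g(t/2)\le2w\cdot40X_2\le160\,D\,h(1-t)\int_0^{t/2}F\,d\nu .$$
This bounds $b$ by a number that depends only on the level $t$. By Lemma 5.5(2), the level-$t$ buyers of this group pay at most
$$640\,D\int_0^{t/2}\frac{F(x)}{F(t/2)}\,d\nu(x).$$
Fix $x>0$. By (4), the sum of $F(x)/F(t/2)$ over levels with $2x\le t\le\mu$ and $F(t/2)>0$ is at most $\sum_{i\ge0}0.6^i$. So group 2 pays $O(DA)$.

**Groups 4 and 5.** Split group 5 into $J$ classes according to $\hat q$, and treat group 4 as one more class. Define
$$
(C,\theta,\rho)=
\begin{cases}
(40D,\ 1,\ x\mapsto h(1-x))&\text{for group 4},\\
(40,\ q,\ \sigma_{\hat q})&\text{for a class of group 5}.
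\end{cases}
$$
Within a class, $C$ and the positive nondecreasing function $\rho$ are fixed. Let $\Phi(s)=C\int_0^s\rho\,d\nu$, which is continuous. Every buyer in the class satisfies
$$q\le\theta\le1,\qquad \theta\rho(x)\le h\big(v(1-x)\big)\ \text{ for all }x,\qquad \lambda:=\frac{q\,g(\tau)}\theta\le\Phi(y).$$
We show that each class pays $O(CA)$.

For $\ell\in\{2^j:j\in\mathbb Z\}$, consider the buyers with $\ell\le\lambda<2\ell$, if there are any. Let $y_\ell$ be the smallest point with $\Phi(y_\ell)=\ell$, and let $\tau_\ell$ solve $g(\tau_\ell)=\ell$. Neither point depends on the task.

Since $\ell\le\Phi(y)$, we have $y_\ell\le y$, and so $w\ge2F(y_\ell)$. Since $\ell\le\lambda\le g(\tau)$, we have $\tau_\ell\le\tau$. Consequently,
$$b\le4qF(\tau)=\frac{4\theta\lambda}\tau\le\frac{8\ell}{\tau_\ell}=8F(\tau_\ell)=:B_\ell ,$$
and
$$\frac w{F(\tau)}\le8\min\{1,w/B_\ell\}.$$
By (10), in one task these buyers pay at most
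$$128\,\theta\ell\min\{1,w/B_\ell\}\le\frac{128\,\ell}{\rho(y_\ell)}\,h\big(v(1-y_\ell)\big)\min\{1,w/B_\ell\}.$$
Lemma 5.5(3) bounds their expected total payment by $768\,\ell/\rho(y_\ell)$.

Finally, since $\rho$ is nondecreasing,
$$\ell/2=\Phi(y_\ell)-\Phi(y_{\ell/2})\le C\rho(y_\ell)\,\nu\big((y_{\ell/2},y_\ell]\big).$$
These intervals are disjoint as $\ell$ varies, so the class pays at most $1536\,CA$.

Thus group 4 pays $O(DA)$ and group 5 pays $O(JA)$. Since $D=O(J)$ and $A\le\mathcal R_{\rm anon}$, the theorem follows. ∎

Theorem 5.2, Proposition 5.3 and Theorem 5.7 together prove Theorem 5.1.

The proof also explains the rate. Larger purchase rates fall into $J$ classes, and anonymous pricing competes with each class up to a constant. At smaller purchase rates, each rescue of the patient players shrinks the population by a factor of order $D^J$. There is room for only about $\log T/(J\log D)$ such rescues. With $\log D$ of order $\log\log T$, the two counts balance at $J\approx\sqrt{\log T/\log\log T}$.

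## 6 Conclusion

Under the MHR and regularity assumptions, retention alone costs an uninformed designer a constant factor, as Lundy et al. showed. Prestige alone also costs a constant factor, by Theorem 5.7 with $T=1$. Together they make the cost unbounded, and we have found its order of growth for every value function $(1-q)^\alpha$ with $0<\alpha\le1$. Two questions remain.

### 6.1 Simple Schemes

Our lower bounds concern the known-types benchmark. They leave open whether a rule as simple as Myerson Threshold pricing approximates the best *anonymous* scheme for fully-sensitive players. They do show that a proof of a constant factor would need a sharper benchmark than known types.

### 6.2 Growing Populations

Both halves of our analysis use the fact that lost players are never replaced. Lundy et al. also simulate games in which players recruit their friends. Recruitment would let a rescued population grow back, but it would also help an uninformed designer recover from her losses. We do not know which effect dominates.

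## References

- D. Bergemann, F. Castro and G. Weintraub. 2022. Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior* 131.
- S. Chawla, N. R. Devanur, A. Karlin and B. Sivan. 2014. How to sell an app: pay-per-play or buy-it-now? arXiv:1411.1381.
- A. Eden, T. Ezra and M. Feldman. 2017. Pricing social goods. arXiv:1706.10009.
- A. N. Elmachtoub, V. Gupta and M. L. Hamilton. 2021. The value of personalized pricing. *Management Science* 67.
- M. Feldman, D. Kempe, B. Lucier and R. Paes Leme. 2013. Pricing public goods for private sale. *ACM Conference on Electronic Commerce*. arXiv:1305.0085.
- J. Hartline, V. Mirrokni and M. Sundararajan. 2008. Optimal marketing strategies over social networks. *International World Wide Web Conference*.
- H. Leibenstein. 1950. Bandwagon, snob, and Veblen effects in the theory of consumers' demand. *Quarterly Journal of Economics* 64.
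- T. Lundy, N. Raman, H. Fu and K. Leyton-Brown. 2023. Pay to (not) play: monetizing impatience in mobile games. arXiv:2312.10205.
- W. Pesendorfer. 1995. Design innovation and fashion cycles. *American Economic Review* 85.
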